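\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Attn}{\operatorname{Attn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\mathrm{diam}_{H,T}}
\newcommand{\muh}{\mu_{\mathrm{head}}}
\newcommand{\mut}{\mu_{\mathrm{tail}}}
\newcommand{\R}{\mathbb{R}}

\title{Short Proofs for Top-\emph{k} Sparse Attention\\
via a Constant Likelihood Ratio and an Edge Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
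We give a direct proof of the theorem of Tzachristas, Deng, Tzachristas, Zhang and Chen
that a softmax distribution $P$ and its Top-$k$ truncation $\widehat P$ satisfy
\[
\TV(P,\widehat P)=1-e^{-\KL(\widehat P\Vert P)}.
\]
Both divergences are averages, over the retained keys, of a function of the ratio
$p_i/\widehat p_i$, and this ratio is constant. The proof takes three sentences and uses
no lemma and no sum over the discarded keys.

We then treat the statement that the same paper labels ``Main theorem'', which finds a
minimax head--tail cut from a maximum spanning tree. One edge exchange proves it for
every maximum spanning tree and every lightest edge, without the threshold lemma or
Kruskal's algorithm. Both theorems are proved at full strength, and both proofs are
simpler than the originals. Their ingredients are classical, and we do not claim to
improve on the shortest folklore forms of these arguments.
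\end{abstract}

\section{Introduction}

For one query $q$, an attention head turns $n$ scores into a probability vector
$P=(p_i)$ and returns the average
\[
\Attn(q,K,V)=\sum_{i=1}^n p_iv_i
\]
of the value vectors. Long contexts make this sum expensive. Top-$k$ attention shortens
it by keeping the $k$ largest weights, called the \emph{head}, and rescaling them to a
probability vector $\widehat P$. The other indices form the \emph{tail}.

Tzachristas et al.~\cite{source} analyze the error of this operation. Two of their
statements can be called the main theorem. Their leading result is the exact TV--KL
identity \cite[Theorem~4.3]{source}, while the heading ``Main theorem'' is attached to a
spanning-tree characterization \cite[Theorem~5.8]{source}. We prove both, guided by two
questions:
\begin{itemize}
  \item Which property of truncation makes one divergence a function of the other?
  \item Which property of a maximum spanning tree makes its lightest edge define an
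  optimal cut?
\end{itemize}

\subsection{Contributions}

\begin{enumerate}
  \item \textbf{The TV--KL identity from one ratio.}
  The proof in \cite{source} first establishes a tail--mass lemma, by evaluating the head
  and tail parts of $\|P-\widehat P\|_1$ separately and checking that they agree. It then
  computes the KL divergence and compares the answers. We read both divergences off the
  relation $p_i=m\,\widehat p_i$ on the head, where $m$ is the retained mass
  (Theorem~\ref{thm:tvkl}). The tail--mass lemma becomes a by-product.

  \item \textbf{The minimax cut from one exchange.}
  The proof in \cite{source} recasts the problem as connectivity of a family of threshold
  graphs and follows a run of Kruskal's algorithm, whose correctness it takes as known.
  We use only the definition of a maximum spanning tree (Theorem~\ref{thm:cut}). Ties
  need no separate discussion.

  \item \textbf{Output bounds without a variance decomposition.}
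  The output-level identity and bounds of \cite{source} follow in a few more lines
  (Proposition~\ref{prop:output}). This also repairs one step in the original proof of
  the KL--variance bound (Remark~\ref{rem:repair}).
\end{enumerate}

\subsection{Scope and Structure}

We do not revisit the gap certificates, the Gaussian model, the search algorithms or the
experiments of \cite{source}. Section~\ref{sec:related} credits the ideas used, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:dist} proves the TV--KL
identity. Section~\ref{sec:output} treats the output error and the minimax cut, and
Section~\ref{sec:conclusion} concludes. The appendix proves two supplementary
propositions, on which neither theorem depends.

\section{Related Work}
\label{sec:related}

The two theorems belong to different classical subjects: conditioning of probability
measures and optimal spanning trees.

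\paragraph{Truncated Attention.}
Several papers after \cite{source} evaluate the error of truncation. Gao et
al.~\cite{gao} identify total variation with the dropped mass for an arbitrary selector.
Gah and Owusu \cite[Proposition~2]{gah} prove the Top-$k$ case by adding the retained and
discarded contributions, as in \cite{source}. Closest to our starting point, Fan and
Tan~\cite{fan} state the proportionality of dense and sparse weights as a ``weight
scaling lemma'' and use it to compute the Jensen--Shannon divergence. Yang and
Li~\cite{yang} derive the output identity by writing the full output as a mixture of two
conditional means, and we follow them for that step.

\paragraph{Conditioning and Likelihood Ratios.}
It is folklore that conditioning on an event of probability $m$ moves a distribution by
$1-m$ in total variation and by $\log(1/m)$ in KL divergence. The second fact is used,
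for example, by Csisz\'ar~\cite{csiszar} and Marton~\cite{marton}. The expression of total
variation as a one-sided average of a function of the likelihood ratio is also standard;
see Sason and Verd\'u \cite[Theorem~15]{sason}. Our variance bound uses the
Cauchy--Schwarz argument behind the Hammersley--Chapman--Robbins
inequality~\cite{chapman}.

\paragraph{Spanning Trees and Bottleneck Problems.}
The equality between a min--max over cuts and a max--min over spanning trees is an
instance of the bottleneck duality of Edmonds and Fulkerson~\cite{edmonds}. With the
order of the weights reversed, the cut problem is maximum-spacing clustering with two
clusters, which Kleinberg and Tardos \cite[Section~4.7]{kleinberg} solve through
Kruskal's algorithm. The exchange we use is the textbook proof that an optimal tree
satisfies the cut optimality condition \cite[Chapter~13]{ahuja}.

\paragraph{Position of This Work.}
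The two theorems are taken from \cite{source} and the tools are those just listed. Our
contribution is to remove the intermediate steps between the definitions and the
conclusions. The references above are for credit only; no proof below relies on them.

\section{Preliminaries and Notation}
\label{sec:prelim}

\subsection{Softmax Weights and Their Truncation}

Fix integers $1\le k<n$ and real scores $s_1\ge\dots\ge s_n$, with ties ordered
arbitrarily. Write $Z_\ell=\sum_{j\le\ell}e^{s_j}$. The distributions $P=(p_i)$ and
$\widehat P=(\widehat p_i)$ are given by
\[
p_i=\frac{e^{s_i}}{Z_n},
\qquad
\widehat p_i=
\begin{cases}
e^{s_i}/Z_k, & i\le k,\\
0, & i>k.
\end{cases}
\]
The retained and discarded masses are $m=Z_k/Z_n$ and $\tau=1-m$, both in $(0,1)$.
For value vectors $v_1,\dots,v_n\in\R^{d_v}$, the truncated output is
$\Attn_k(q,K,V)=\sum_i\widehat p_iv_i$.

\subsection{Error Measures}

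For a probability vector $R=(r_i)$, set
\[
\TV(P,R)=\frac12\sum_i|r_i-p_i|,
\quad
\KL(R\Vert P)=\sum_{i:\,r_i>0}r_i\log\frac{r_i}{p_i},
\quad
D_{\chi^2}(R\Vert P)=\sum_i\frac{(r_i-p_i)^2}{p_i}.
\]
Logarithms are natural.

\section{Distribution-Level Theory via a Constant Ratio}
\label{sec:dist}

Truncation multiplies all retained weights by the same factor. This is the only property
of it that we need.

\subsection{The Identity Between TV and KL}

\begin{theorem}[Exact TV--KL identity; {\cite[Theorem~4.3]{source}}]
\label{thm:tvkl}
For all scores and all $1\le k<n$,
\[
\KL(\widehat P\Vert P)=\log\frac{\sum_{j=1}^ne^{s_j}}{\sum_{j=1}^ke^{s_j}},
\qquad
\TV(P,\widehat P)=1-e^{-\KL(\widehat P\Vert P)}.
\]
\end{theorem}

\begin{proof}
We have $p_i=m\,\widehat p_i$ for $i\le k$ and $\widehat p_i=0$ for $i>k$, so
$\widehat p_i-p_i$ is positive exactly when $i\le k$. These $n$ differences sum to zero,
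so the positive ones make up half the sum of their absolute values. Hence
\[
\TV(P,\widehat P)=\sum_{i\le k}\widehat p_i\,(1-m)=1-m,
\qquad
\KL(\widehat P\Vert P)=\sum_{i\le k}\widehat p_i\,\log\frac1m=\log\frac1m,
\]
which gives both claims, since $m=Z_k/Z_n$.
\end{proof}

\begin{remark}[Generality]
The first formula in the proof is the tail--mass identity $\TV(P,\widehat P)=\tau$ of
\cite[Lemma~4.1]{source}. Neither the order of the scores nor the exponential form of the
weights played a role. The identity therefore holds whenever a distribution is
renormalized on a set of positive mass, such as a window or a union of blocks.
\end{remark}

\subsection{Consequences}

Expanding the square in $D_{\chi^2}$ and substituting the same ratio gives
\begin{equation}
\label{eq:chi}
D_{\chi^2}(\widehat P\Vert P)
=\sum_{i\le k}\widehat p_i\,\frac{\widehat p_i}{p_i}-1
=\frac1m-1
=\frac{\tau}{1-\tau}
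=e^{\KL(\widehat P\Vert P)}-1.
\end{equation}

The proof also explains the form of the identity. The quantities $1-\TV$ and $e^{-\KL}$
are the weighted \emph{arithmetic} and \emph{geometric} means of the same ratios
$p_i/\widehat p_i$, and they agree because those ratios are all equal. Among
sparsification rules that never lower a retained weight, this is the only way for the
identity to hold.

\begin{proposition}[Equality case]
\label{prop:converse}
Let $R=(r_i)$ be a probability vector with support $S$, and suppose that $r_i\ge p_i$ for
all $i\in S$. Then
\[
\TV(P,R)\le1-e^{-\KL(R\Vert P)},
\]
with equality if and only if $r_i=p_i/\sum_{j\in S}p_j$ for all $i\in S$.
\textit{(Proof in Appendix~\ref{app:converse}.)}
\end{proposition}

\section{Output-Level Bounds and the Minimax Cut}
\label{sec:output}

We now pass from weights to outputs. One of the resulting bounds involves the largest
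distance between a head value and a tail value, which leads to the second theorem.

\subsection{Head--Tail Identity and Certificates}

Put $\mu_P=\sum_ip_iv_i$ and
\begin{align*}
\muh&=\frac1m\sum_{i\le k}p_iv_i,
&\mut&=\frac1\tau\sum_{i>k}p_iv_i,\\
\diam&=\max_{j\le k<i}\|v_i-v_j\|_2,
&\Var_P(V)&=\sum_ip_i\|v_i-\mu_P\|_2^2.
\end{align*}

\begin{proposition}[Output error; {\cite[Theorems~5.2 and~5.6]{source}}]
\label{prop:output}
The error $E=\Attn(q,K,V)-\Attn_k(q,K,V)$ equals $\tau(\mut-\muh)$. If
$C\ge\max_i\|v_i\|_2$, then
\[
\|E\|_2\le\min\Bigl\{\tau\,\diam,\;
\sqrt{D_{\chi^2}(\widehat P\Vert P)\,\Var_P(V)},\;2C\tau\Bigr\}.
\]
\textit{(Proof in Appendix~\ref{app:output}.)}
\end{proposition}

\begin{remark}[The KL--variance bound]
\label{rem:repair}
By \eqref{eq:chi}, the middle term equals
$\sqrt{(e^{\KL(\widehat P\Vert P)}-1)\Var_P(V)}$, which proves
\cite[Corollary~5.5]{source}. The original proof appeals to
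$D_{\chi^2}\le e^{\KL}-1$ for arbitrary pairs of distributions. That inequality fails in
general: $R=(\frac12,\frac12)$ and $P=(\frac34,\frac14)$ give
$D_{\chi^2}(R\Vert P)=\frac13$ and $e^{\KL(R\Vert P)}-1=\frac2{\sqrt3}-1<\frac13$.
The corollary is unaffected, because equality holds for truncations.
\end{remark}

\subsection{Minimizing the Head--Tail Diameter}

\subsubsection{Problem statement}

Give the complete graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, arbitrary real edge
weights $w_{ij}$. A \emph{cut} is a non-empty proper subset $H\subset\mathcal V$, and an
edge \emph{crosses} $H$ if exactly one of its ends lies in $H$. Define
\[
\phi(H)=\max\{w_f: f\text{ crosses }H\},
\qquad
\phi^\star=\min_{H}\phi(H).
\]
For $w_{ij}=\|v_i-v_j\|_2$ and $H=\{1,\dots,k\}$, the value $\phi(H)$ is $\diam$. As in
\cite{source}, the minimum runs over cuts of all sizes. Let $G_{>\alpha}$ denote the
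graph on $\mathcal V$ formed by the edges of weight greater than $\alpha$.

\subsubsection{Solution by one exchange}

\begin{theorem}[Minimax cut; {\cite[Theorem~5.8]{source}}]
\label{thm:cut}
Let $T^\star$ be any spanning tree of maximum total weight, let $e$ be any lightest edge
of $T^\star$, and put $\alpha=w_e$. Let $H_e$ be the vertex set of either component of
$T^\star-e$. Then
\[
\phi^\star=\phi(H_e)=\alpha.
\]
Moreover, a cut is optimal if and only if it is a union of connected components of
$G_{>\alpha}$.
\end{theorem}

\begin{proof}
Every cut is crossed by an edge of the connected graph $T^\star$, so
$\phi^\star\ge\alpha$. If an edge $f$ crosses $H_e$, then $T^\star-e+f$ is a spanning
tree, so $w_f\le w_e$ by maximality; thus
$\alpha\le\phi^\star\le\phi(H_e)\le\alpha$. A cut is therefore optimal exactly when no
edge of $G_{>\alpha}$ crosses it, that is, when it is a union of components of
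$G_{>\alpha}$.
\end{proof}

\paragraph{Tie handling.}
The argument written in \cite{source} works with the tree that Kruskal's algorithm
returns and the last edge that it adds. When weights repeat, a further observation is
needed to pass to another maximum tree or another lightest edge. Here $T^\star$ and $e$
are arbitrary from the start.

\section{Conclusion and Outlook}
\label{sec:conclusion}

The TV--KL identity holds because truncation has a constant likelihood ratio on the
retained keys. The minimax cut theorem holds because a maximum spanning tree cannot be
improved by exchanging one edge. Neither argument uses anything particular to attention,
so they apply unchanged to other rules for selecting keys and to other dissimilarities
between values.

\section*{Limitations}

The simplification established here is relative to \cite{source}: the tail--mass lemma,
the threshold lemma, Kruskal's algorithm and the law of total variance are no longer
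prerequisites. We do not establish a strict improvement over every known argument.
Theorem~\ref{thm:tvkl} is equivalent to the two folklore formulas for conditioning
recalled in Section~\ref{sec:related}, and our proof is a joint derivation of them.
The proof of Theorem~\ref{thm:cut} is the textbook exchange, applied to a single edge. We
know of no shorter complete proof of either theorem, but neither proof introduces a new
technique.

\appendix
\section{Appendices}

\subsection{Equality Case (Proposition~\ref{prop:converse})}
\label{app:converse}

\begin{proof}
Put $x_i=p_i/r_i>0$ for $i\in S$. The differences $r_i-p_i$ sum to zero, are non-negative
on $S$, and are negative elsewhere. Hence $\TV(P,R)=\sum_{i\in S}r_i(1-x_i)$, and the
weighted arithmetic--geometric mean inequality gives
\[
1-\TV(P,R)=\sum_{i\in S}r_ix_i\;\ge\;\prod_{i\in S}x_i^{r_i}=e^{-\KL(R\Vert P)}.
\]
Equality holds exactly when the $x_i$ are all equal. Their common value is then
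$\sum_{i\in S}r_ix_i=\sum_{i\in S}p_i$.
\end{proof}

\subsection{Output Error (Proposition~\ref{prop:output})}
\label{app:output}

\begin{proof}
The full output is $(1-\tau)\muh+\tau\mut$ and the truncated output is $\muh$, so
$E=\tau(\mut-\muh)$.

The vector $\mut-\muh$ is the average of the differences $v_i-v_j$, $j\le k<i$, with
weights $p_ip_j/(\tau m)$. Its norm is therefore at most $\diam\le2C$, which gives the
first and third bounds.

Since $\sum_i(p_i-\widehat p_i)=0$, we also have
$E=\sum_i(p_i-\widehat p_i)(v_i-\mu_P)$. The triangle and Cauchy--Schwarz inequalities
give
\[
\|E\|_2
\le\sum_i\frac{|p_i-\widehat p_i|}{\sqrt{p_i}}\cdot\sqrt{p_i}\,\|v_i-\mu_P\|_2
\le\sqrt{D_{\chi^2}(\widehat P\Vert P)\,\Var_P(V)}.
\qedhere
\]
\end{proof}

\end{document}
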